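\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}
\newcommand{\fin}{\ \rule{2mm}{2mm}}
\begin{document}

\title{Sharp bounds for the number of stops of a mobile multiplicative control in the one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat equation on $(0,1)$ with Dirichlet conditions is driven by a multiplicative control whose support, an interval of length $l<1$, jumps from one position to another. We ask how many stops the support must make in order to approximate, at a prescribed time, every state that a control acting on the whole domain can approximate. Let $M=\lceil 1/l\rceil$. For nonzero initial data with $n$ sign changes, the possible answers are exactly the integers from $M$ to $M+\min\{\lfloor n/2\rfloor,M-1\}$. For data with infinitely many sign changes one stop is enough. The lower bounds hold for controls of arbitrary size. They follow from a local inequality of Harnack type for solutions with at most $n$ sign changes at each time, whose constant has the optimal growth $e^{Cn^2}$.
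\end{abstract}

{\bf AMS subject classifications.} 35K05, 35B05, 93B03, 93B05.

\section{Problem setting}

Fix $T>0$ and $l\in(0,1)$. We deal with the system
$$
\left\{
\begin{array}{lcll}
y_t(x,t)&=&y_{xx}(x,t)+v(x,t)y(x,t)\chi_{\omega(t)}(x),&\mbox{in } Q_T=(0,1)\times(0,T),\\
y(0,t)&=&y(1,t)=0,&\mbox{in }(0,T),\\
y(x,0)&=&y_0(x),&\mbox{in }(0,1),
\end{array}\right.\eqno(S)
$$
where $y_0\in L^2(0,1)\setminus\{0\}$ may change sign and $\omega(t)=(r(t),r(t)+l)$. The controls are the reaction rate $v\in L^\infty(Q_T)$ and the position $r:[0,T]\to[0,1-l]$. We write $y_{y_0,v,r}$ for the solution, $S(t)$ for the Dirichlet heat semigroup and $\|\cdot\|$ for the norm of $L^2(0,1)$.

We say that $r$ makes {\em at most $N$ stops}, and write $r\in PC_N[0,T]$, if there are times $0=t_0\le t_1\le\dots\le t_N=T$ such that $r$ is constant on each $(t_{j-1},t_j)$. A return to an earlier position thus counts as a new stop. Put
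\begin{equation}
F_{y_0,N}(T)=\{y_{y_0,v,r}(\cdot,T):\ v\in L^\infty(Q_T),\ r\in PC_N[0,T]\}.
\end{equation}

Let $\Sigma_n^\pm$ be the set of those $f\in L^2(0,1)$ for which there are points $0=a_0\le a_1\le\dots\le a_{n+1}=1$ with
\begin{equation}
\pm(-1)^jf\ge0\quad\mbox{a.e. in }(a_j,a_{j+1}),\qquad j=0,\dots,n.\label{pattern}
\end{equation}
These sets are closed, since the partitions form a compact set. The {\em number of sign changes} $Z(f)$ is the least $n$ with $f\in\Sigma_n^+\cup\Sigma_n^-$, and $Z(f)=\infty$ if there is no such $n$. Sign changes on other intervals are counted in the same way. If $f\ne0$ and $Z(f)=n$, then $f$ is nontrivial on every interval in (\ref{pattern}), and exactly one of the sets $\Sigma_n^\pm$ contains $f$. We call it $\Sigma(f)$. If $Z(f)=\infty$, we put $\Sigma(f)=L^2(0,1)$.

By Sturm's theorem, no multiplicative control takes the state out of $\Sigma(y_0)$, even if it acts on all of $(0,1)$. The subject of this paper is the number
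\begin{equation}
\mathcal N(y_0,T)=\min\{N\ge1:\ F_{y_0,N}(T)\mbox{ is dense in }\Sigma(y_0)\}.
\end{equation}
It will be compared with $M=\lceil 1/l\rceil\ge2$, the number of closed intervals of length $l$ needed to cover $[0,1]$. Any $M-1$ positions of the support leave uncovered an interval of length
\begin{equation}
d=\frac{1-(M-1)l}{M}\in(0,l).\label{gap}
\end{equation}

System $(S)$ comes from Fern\'andez and Khapalov \cite{FK}. For $y_0\ge0$ they proved that a static support cannot approximate all nonnegative states, and that a piecewise constant motion can. Their support crosses the domain twice, once to damp the initial state and once to build the target, so their proof gives $\mathcal N(y_0,T)\le2M$ for such data. The same scheme has recently been applied to quasilinear equations by Liu \cite{Liu}, again for nonnegative states. Nonnegative additive controls with variable support are studied in \cite{FK} and \cite{PTZ}.

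States that change sign have been treated with controls acting on the whole domain. Cannarsa and Khapalov \cite{CK} proved approximate controllability between states with the same finite pattern of signs. This was extended to semilinear equations by Cannarsa, Floridia and Khapalov \cite{CFK}, with a final time that depends on the target and on the accuracy, and to degenerate equations in \cite{FNT}. It is also observed in \cite{CK,CFK} that an arbitrary target can be approximated after a small change of the initial datum. For other results on bilinear parabolic control see \cite{Kh} and \cite{DPU}. We know of no earlier work that counts the stops, or that treats $(S)$ for data of variable sign.

The main difficulty lies in the lower bounds. The negative result of \cite{FK} for $(S)$ compares $y$ with a Dirichlet solution on an uncontrolled interval, and this requires $y\ge0$. When both signs are present, the control can send arbitrarily large amounts of heat of either sign into that interval, and cancellations must be excluded. We do this by means of a local estimate that depends only on the number of sign changes. For harmonic functions in the plane, it is classical that the number of sign changes on a circle controls the growth; see \cite{NPS} and its references. The doubling inequalities for the heat equation in \cite{EFV} have constants that depend on a quotient of norms of the solution, and no bound for such a quotient is available beforehand in our problem.

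\section{Main results}

Our first result shows that the mobile support approximates the same states as the full support, at any prescribed time, and never needs more than $2M-1$ stops.

\begin{theorem}[{\bf Number of stops}]\label{T1}
Let $y_0\in L^2(0,1)\setminus\{0\}$ have $n<\infty$ sign changes. Then, for every $T>0$,
\begin{equation}
M\ \le\ \mathcal N(y_0,T)\ \le\ M+\min\{\lfloor n/2\rfloor,\,M-1\}.\label{main}
\end{equation}
\end{theorem}

In particular, exactly $M$ stops are needed for nonnegative data and for data with one sign change. For every $n$ and $l$, each value allowed by (\ref{main}) occurs.

\begin{theorem}[{\bf Sharpness}]\label{T2}
Let $T_0>0$, and let $n\ge0$ and $k$ be integers with $1\le k\le\min\{\lfloor n/2\rfloor+1,M\}$. There is a step function $y_0$ with values $\pm1$ and $n$ sign changes such that, for all $T\ge T_0$,
$$\mathcal N(y_0,T)=M+k-1,$$
and $F_{y_0,M+k-2}(T)$ is nowhere dense in $\Sigma(y_0)$.
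\end{theorem}

The extra stops are spent near $t=0$. A thin layer of one sign disappears unless the support comes near it early, whatever the control does elsewhere, and a lost sign change is never recovered.

Although the worst case grows to $2M-1$ with $n$, the number of stops falls to one when $n=\infty$. The next theorem also gives the rate of this transition.

\begin{theorem}[{\bf Fewer than $M$ stops}]\label{T3}
Let $T>0$ and $y_0\in L^2(0,1)$.
\begin{itemize}
\item[i)] If $Z(y_0)=\infty$, then $F_{y_0,1}(T)$ is dense in $L^2(0,1)$, that is, $\mathcal N(y_0,T)=1$.
\item[ii)] There is $C=C(l,T)$ such that, if $1\le Z(y_0)=n<\infty$ and $y_0\ge1$ a.e. in $(d/2,1)$, then for $1\le N<M$
\begin{equation}
e^{-Cn^2}\ \le\ \inf\{\|f\|:f\in F_{y_0,N}(T)\}\ \le\ C\,8^ne^{-\pi^2Tn^2}\|y_0\|.\label{residual}
\end{equation}
\end{itemize}
\end{theorem}

All the lower bounds come from the following inequality, which involves no boundary condition and no a priori bound on the solution.

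\begin{theorem}[{\bf Harnack inequality with sign changes}]\label{T4}
There is an absolute constant $K\in\mathbb N$ with the following property. Let $n\ge1$, $\theta\ge1$, and let $y$ be continuous on $(-1,1)\times(0,\theta]$ and solve $y_t=y_{xx}$ in the interior. If $y(\cdot,t)$ has at most $n$ sign changes for each $t$, then for $|x|<1$ and $0<t\le\theta$
\begin{equation}
|y(x,t)|\le\left(\frac{e\,\theta}{t(1-x^2)}\right)^{Kn}e^{K^2n^2(\theta-t)}\int_{-1}^1|y(\xi,\theta)|\,d\xi.\label{harnack}
\end{equation}
\end{theorem}

The solutions $e^{-n^2t}\sin(nx)$ show that the order $n^2$ in the exponent cannot be lowered.

We shall use the following classical facts.

\begin{theorem}[{\bf Sturm's theorem and backward uniqueness}]\label{St}
Let $V\in L^\infty(Q_T)$, and let $y$ solve $y_t=y_{xx}+Vy$ in $Q_T$ with zero Dirichlet conditions and initial datum $f\in L^2(0,1)\setminus\{0\}$. Let $0<t\le T$.
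\begin{itemize}
\item[i)] If $f\in\Sigma_n^\pm$, then $y(\cdot,t)\in\Sigma_n^\pm$.
\item[ii)] $S(t)f$ has at most $Z(f)$ zeros in $(0,1)$, counted with multiplicity.
\item[iii)] $y(\cdot,t)\ne0$.
\end{itemize}
\end{theorem}

For $V=0$, item i) is the variation diminishing property of the heat kernel \cite{KM,Ka}. The sets $\Sigma_n^\pm$ are closed and stable under multiplication by bounded positive functions, so Trotter's formula gives i) when $V$ is piecewise constant in time. The general case follows by approximation. Item ii) follows from i), because a zero of order $m$ splits into $m$ simple zeros at slightly earlier times; see \cite{An}. For iii) see \cite{LM}.

\section{Proof of Theorem \ref{T4}.}

We maximize $|y|$ times a weight and rescale around the maximum point, as is usual in proofs of Harnack inequalities (compare \cite{KS}). The weight is chosen so that, after a Galilean transformation, the rescaled solution decays quickly. We first show that a solution with few sign changes cannot decay in this way for long. To do so we test it against a polynomial with the same signs, an idea familiar from the Sturm--Hurwitz theorem.

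\subsection{Auxiliary results.}

\begin{proposition}\label{P1}
For each $B\ge1$ there is $C(B)>0$ with the following property. Let $n\ge1$, and let $h$ be entire, with $|h(z)|\le e^{Bn(1+|z|^2)}$ on $\mathbb C$ and $|h(z_0)|\ge e^{-Bn}$ for some $z_0\in\mathbb C$, $|z_0|\le B$. Then $|h|\ge e^{-C(B)n}$ on a subset of $[-1,1]$ of measure at least $3/2$.
\end{proposition}

{\bf Proof of Proposition \ref{P1}.} Cartan's estimate \cite[Lecture 11]{Le} says that if $f$ is holomorphic for $|z|\le2e\rho$ and $|f(0)|=1$, then, for $0<\eta<1$,
$$\log|f(z)|\ge-c(\eta)\log\max_{|\zeta|=2e\rho}|f(\zeta)|$$
for $|z|\le\rho$, outside a family of discs whose radii add up to at most $\eta\rho$. Take $f=h(z_0+\cdot)/h(z_0)$, $\rho=B+1$ and $\eta=1/(4\rho)$.\fin

\begin{proposition}\label{P2}
There are absolute constants $L,R\ge2$ and $C_0>0$ with the following property. Let $n\ge1$ and $0\le\sigma\le L$. Let $Y$ be continuous on $[-R,R]\times[-2,\sigma]$ and solve $nY_s=Y_{zz}$ in the interior. Assume that
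$$Y(0,0)=1,\qquad|Y(z,s)|\le e^{n(1-s)},$$
and that $Y(\cdot,-1)$ has at most $n$ sign changes. Then
$$\sigma<L\qquad\mbox{and}\qquad\int_{-1}^1|Y(z,\sigma)|\,dz\ge e^{-C_0n}.$$
\end{proposition}

{\bf Proof of Proposition \ref{P2}.} Let $C_1=C(5)$ be given by Proposition \ref{P1}, put $C_2=16e^{2C_1+1}$, and fix $L\ge2$ with
\begin{equation}
e^{L-3}>C_2(L+1)^2.\label{L}
\end{equation}
The constant $R$ is chosen last. Call a quantity {\em negligible} if its modulus is at most $e^{n(c-R/2)}$, with $c$ depending only on $L$. We shall require finitely many negligible quantities to be smaller than numbers of the form $e^{-c'n}$, with $c'$ depending only on $L$. One large $R$ achieves this for all $n\ge1$.

The fundamental solution of $nY_s=Y_{zz}$ is $\Gamma_s(z)=(n/4\pi s)^{1/2}e^{-nz^2/4s}$. For $a>0$ it satisfies
\begin{equation}
\int_{|z|>a}\Gamma_1\,dz\le e^{-na^2/4},\quad\int_{\mathbb R}e^{an|z|}\Gamma_s\,dz\le2e^{a^2ns},\quad|\Gamma_s(x+i\eta)|=e^{n\eta^2/4s}\Gamma_s(x).\label{gauss}
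\end{equation}
Define
$$H(z,s)=\int_{-R}^R\Gamma_{s+2}(z-x)Y(x,-2)\,dx.$$
Then $|H|\le e^{3n}$ for real $z$. For $s\ge-1$ the function $H(\cdot,s)$ is entire, with
\begin{equation}
|H(z,s)|\le e^{3n+n|z|^2/4}.\label{growth}
\end{equation}
The difference $Y-H$ has zero initial values on $(-R,R)$ and is bounded by $2e^{3n}$. Comparison with the solution $4e^{3n}e^{n(s+2-R)}\cosh(nz)$ gives
\begin{equation}
|Y-H|\le\epsilon:=4e^{n(L+5-R/2)}\quad\mbox{on }[-R/2,R/2]\times(-2,\sigma],\label{close}
\end{equation}
and $\epsilon$ is negligible.

{\em A lower bound at time $-1$.} We have $\int\Gamma_1(z)H(z,-1)\,dz=H(0,0)\ge1-\epsilon\ge1/2$. By (\ref{gauss}), the set $|z|>5$ contributes at most $e^{-3n}<1/4$ to this integral. Hence $|H(z_0,-1)|\ge1/4$ for some $z_0\in[-5,5]$.

Let $z_1,\dots,z_m$, $m\le n$, be points at which $Y(\cdot,-1)$ changes sign, as in (\ref{pattern}). Set
$$P(z)=\pm\prod_{j=1}^m\frac{z-z_j}{1+|z_j|},$$
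with the sign for which $PY(\cdot,-1)\ge0$ on $[-R,R]$. The moduli of the coefficients of $P$ add up to at most $1$. Also $|P(z)|\le e^{n|z|}$ and $|P(i)|\ge2^{-n/2}$. Proposition \ref{P1} with $B=5$ therefore applies both to $P$ and to $H(\cdot,-1)$, and
\begin{equation}
|P(z)H(z,-1)|\ge e^{-2C_1n}\quad\mbox{on a subset of $[-1,1]$ of measure at least }1.\label{prod}
\end{equation}

Put $\tau=\sigma+1\in[1,L+1]$ and
$$I=\int_{\mathbb R}P(z)H(z,-1)\Gamma_\tau(z)\,dz.$$
For $|z|\le R/2$, (\ref{close}) and the choice of $P$ give $PH(\cdot,-1)\ge|PH(\cdot,-1)|-2\epsilon e^{n|z|}$. For $|z|>R/2$ we have $|PH(\cdot,-1)|\le e^{3n-nR/2}e^{2n|z|}$. By (\ref{gauss}), both error terms have negligible integrals against $\Gamma_\tau$. Since $\Gamma_\tau\ge(4\tau)^{-1}e^{-n/4}$ on $[-1,1]$, (\ref{prod}) yields
\begin{equation}
I\ge(8\tau)^{-1}e^{-(2C_1+1/4)n}.\label{Ilow}
\end{equation}

{\em Passage to time $\sigma$.} Let $\mu=\max\{|H(z,\sigma)|:z\in\mathbb C,\ |z|=1\}$. The semigroup property can be written as
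$$e^{nz^2/4\tau}H(z,\sigma)=\int_{\mathbb R}e^{nzx/2\tau}H(x,-1)\Gamma_\tau(x)\,dx.$$
Cauchy's inequalities for the derivatives at $z=0$ give, for $0\le j\le n$,
$$\left|\int_{\mathbb R}x^jH(x,-1)\Gamma_\tau(x)\,dx\right|\le j!\left(\frac{2\tau}{n}\right)^je^{n/4}\mu\le(2\tau)^ne^{n/4}\mu.$$
Thus $I\le(2\tau)^ne^{n/4}\mu$. Together with (\ref{Ilow}), this shows that
\begin{equation}
\mu\ge\big(C_2(L+1)^2\big)^{-n}.\label{mu}
\end{equation}

Suppose that $\sigma=L$. We write $H(\cdot,L)=\Gamma_1*H(\cdot,L-1)$ and use (\ref{gauss}), (\ref{close}) and the bound on $Y(\cdot,L-1)$ to get
$$\mu\le e^{n/4}\left(e^{n(2-L)}+\epsilon+e^{3n-n(R/2-1)^2/4}\right).$$
The last two terms are negligible, so $\mu\le2e^{n/4}e^{n(2-L)}\le e^{n(3-L)}$. This contradicts (\ref{L}) and (\ref{mu}). Hence $\sigma<L$.

Finally, by (\ref{growth}), (\ref{mu}) and Proposition \ref{P1}, we have $|H(\cdot,\sigma)|\ge e^{-C_0n}$ on a subset of $[-1,1]$ of measure $3/2$, where $C_0$ depends only on $L$. We require $\epsilon\le e^{-C_0n}/3$, and the integral bound follows from (\ref{close}).\fin

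\subsection{The weighted maximum.}

With the constants of Proposition \ref{P2}, fix an integer $K$ such that
\begin{equation}
K\ge18(R+2L)^2,\qquad6Ke^{C_0+1}\le e^K,\label{K}
\end{equation}
and put $A=Kn$. We may assume that $y\not\equiv0$ and that $y$ is continuous on $[-1,1]\times[0,\theta]$. Indeed, it suffices to prove (\ref{harnack}) for $y(\kappa x,\theta-\kappa^2(\theta-t))$ and let $\kappa\uparrow1$. Define
$$\phi(x,t)=A\log t+A^2t+A\log(1-x^2).$$
The function $e^\phi|y|$ attains its maximum $\Phi>0$ at a point $(x_0,t_0)$ with $t_0>0$ and $a:=1-|x_0|>0$. Set
$$b=\phi_x(x_0,t_0),\qquad\lambda=\phi_t(x_0,t_0)+b^2=\frac A{t_0}+A^2\left(\frac{1+x_0^2}{1-x_0^2}\right)^2,\qquad\alpha=\frac b{\sqrt\lambda}.$$
Then $|\alpha|\le1$, $|b|\le A/a$, $\lambda\ge A/t_0$ and $\sqrt\lambda\ge A/(2a)$.

Let $\sigma=\min\{L,\lambda(\theta-t_0)/n\}$. For $(z,s)\in[-R,R]\times[-2,\sigma]$ put
$$x=x_0+\frac{n(z+2\alpha s)}{\sqrt\lambda},\qquad t=t_0+\frac{ns}\lambda,\qquad Y(z,s)=e^{n(\alpha z+\alpha^2s)}\frac{y(x,t)}{y(x_0,t_0)}.$$
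This is well defined, because $t\le\theta$ and
\begin{equation}
|x-x_0|\le\frac{2(R+2L)}K\,a\le\frac a2,\qquad|t-t_0|\le\frac LK\,t_0\le\frac{t_0}2.\label{box}
\end{equation}
A direct computation gives $nY_s=Y_{zz}$. Moreover $Y(0,0)=1$, and $Y(\cdot,-1)$ has at most $n$ sign changes.

The linear part of $\phi(x,t)-\phi(x_0,t_0)$ is
$$b(x-x_0)+(\lambda-b^2)(t-t_0)=n(\alpha z+\alpha^2s)+ns.$$
In the region (\ref{box}) we have $|\phi_{xx}|\le8A/a^2$, $|\phi_{tt}|\le4A/t_0^2$ and $\phi_{xt}=0$. The Taylor remainder is therefore at most $(16(R+2L)^2+2L^2)n/K\le n$ in modulus. It follows that
\begin{equation}
|Y(z,s)|\le e^{n(1-s)}\,\frac{e^{\phi(x,t)}|y(x,t)|}{\Phi}\le e^{n(1-s)}.\label{Ybound}
\end{equation}

Proposition \ref{P2} now gives $\sigma<L$, so $s=\sigma$ corresponds to $t=\theta$. Its second conclusion and the first inequality in (\ref{Ybound}) yield
$$e^{-C_0n}\,\Phi\le e^n\frac{\sqrt\lambda}n\int_{|x-x_0|\le a/2}e^{\phi(x,\theta)}|y(x,\theta)|\,dx.$$
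By (\ref{box}), $t_0\ge2\theta/3\ge2/3$, whence $\lambda=A/t_0+A^2+b^2\le4A^2/a^2$. In the last integral $(1-x^2)^A\le1-x^2\le3a$. Consequently
$$\Phi\le6Ke^{(C_0+1)n}\,\theta^Ae^{A^2\theta}\int_{-1}^1|y(x,\theta)|\,dx.$$
By (\ref{K}), $6Ke^{(C_0+1)n}\le e^A$, and (\ref{harnack}) is proved.\fin

\medskip
Taking $t=\theta=1$ and rescaling, we see that the final state cannot concentrate.

\begin{corollary}\label{C1}
Let $y$ be a continuous solution of the heat equation on $(c-\delta,c+\delta)\times(t_1-\delta^2,t_1]$, with at most $n$ sign changes at each time, where $n\ge1$. Then
$$\sup_{|x-c|\le\delta/2}|y(x,t_1)|\le\frac{4^{Kn}}\delta\int_{c-\delta}^{c+\delta}|y(x,t_1)|\,dx.$$
\end{corollary}

\section{Proof of Theorems \ref{T1} and \ref{T2}.}

We call {\em cells} the $M$ intervals $((j-1)l,\min\{jl,1\})$, $j=1,\dots,M$. For each cell we fix a position of the support that contains it. To {\em stop at the cell} means to take that position.

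\subsection{Auxiliary results.}

A large static control applied for a short time acts as a multiplication. This is a standard tool of the subject \cite{Kh,CFK}. If $w\in L^\infty(0,1)$, the potential $w/\tau$, applied during a time $\tau$, maps $f$ to $e^{\tau\partial_x^2+w}f$. These operators have norm at most $e^{\|w\|_\infty}$, and
\begin{equation}
e^{\tau\partial_x^2+w}f\longrightarrow e^wf\quad\mbox{in }L^2(0,1)\mbox{ as }\tau\to0^+.\label{impulse}
\end{equation}
Indeed, $u(s)=e^{s(\tau\partial_x^2+w)}f$ solves $u(s)=S(\tau s)f+\int_0^sS(\tau(s-s'))wu(s')\,ds'$, while $e^{sw}f$ solves the same equation with $\tau=0$. The strong continuity of $S$ and Gronwall's lemma give (\ref{impulse}).

The next statement belongs to the theory of weak Chebyshev spaces \cite{JK}. We include its short proof.

\begin{proposition}\label{P3}
Let $W\subset L^2(0,1)$ be a subspace of dimension $m+1$ such that $Z(f)\le m$ for all $f\in W$. Let $0=\xi_0<\xi_1<\dots<\xi_{m+1}=1$.
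\begin{itemize}
\item[a)] For each $t>0$ there is $f\in W$ with $(-1)^jS(t)f>0$ in $(\xi_j,\xi_{j+1})$, $j=0,\dots,m$.
\item[b)] There is $f\in W\setminus\{0\}$ with $(-1)^jf\ge0$ a.e. in $(\xi_j,\xi_{j+1})$, $j=0,\dots,m$.
\end{itemize}
\end{proposition}

{\bf Proof of Proposition \ref{P3}.} Some $f_t\in W$ of norm one satisfies the $m$ linear conditions $(S(t)f_t)(\xi_j)=0$, $1\le j\le m$. By Theorem \ref{St}-ii), these zeros are simple and there are no others in $(0,1)$. After a change of sign, if needed, this proves a). Along some sequence $t\to0^+$, the functions $f_t$ converge to an $f\in W$ of norm one. Then $S(t)f_t\to f$, which proves b).\fin

\begin{proposition}\label{P4}
Let $Z(y_0)=n<\infty$, and let $U$ be a union of $k$ cells such that $y_0\chi_U\ne0$ and $Z(y_0\chi_U)=n$. Then $F_{y_0,M+k-1}(T)$ is dense in $\Sigma(y_0)$. This remains true if the first stop is required to be at a given cell of $U$.
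\end{proposition}

{\bf Proof of Proposition \ref{P4}.} We may assume $y_0\in\Sigma_n^+$. Let $F$ be the closure of the set of final states in question. By Theorem \ref{St}-i), $F\subset\Sigma_n^+$.

Take $w_1,w_2\in L^\infty(0,1)$ with $w_1=0$ outside $U$, and consider the following control. The support stops at the $k$ cells of $U$, beginning with the given one, and applies $w_1/\tau$ on each of them for a time $\tau$. It stays at the last of these cells, with $v=0$, until the time $T-M\tau$. It then applies $w_2/\tau$ for a time $\tau$ on that cell, and afterwards on each of the other $M-1$ cells. This makes $M+k-1$ stops. Letting $\tau\to0^+$ and using (\ref{impulse}), we obtain
$$e^{w_2}S(T)(e^{w_1}y_0)\in F.$$
Now let $\rho_1,\rho_2\ge0$ be bounded, with $\rho_1=0$ outside $U$. Choosing $e^{w_1}=1+\rho_1/\epsilon$ and $e^{w_2}=\epsilon(\rho_2+\epsilon)$, and letting $\epsilon\to0^+$, we find
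\begin{equation}
\rho_2\,S(T)(\rho_1y_0)\in F.\label{two}
\end{equation}

Let $(a_j)$ be a partition (\ref{pattern}) for $y_0$, and put $f_j=y_0\chi_{U\cap(a_j,a_{j+1})}$, $0\le j\le n$. By the assumption on $U$, no $f_j$ is zero. Their span satisfies the hypothesis of Proposition \ref{P3} with $m=n$. Given $0=\xi_0<\dots<\xi_{n+1}=1$, we thus find $f=\sum c_jf_j$ such that $(-1)^jS(T)f>0$ in each $(\xi_j,\xi_{j+1})$. By Theorem \ref{St}-i), $Z(f)=n$ and $f\in\Sigma_n^+$. This forces $c_j>0$ for every $j$, so $f=\rho_1y_0$ with $\rho_1$ as above.

Let $g$ be continuous, vanish near every $\xi_j$, and satisfy $(-1)^jg\ge0$ in $(\xi_j,\xi_{j+1})$. Then $\rho_2=g/S(T)f$ is bounded and nonnegative, and $g\in F$ by (\ref{two}). As the points $\xi_j$ vary, such functions $g$ are dense in $\Sigma_n^+$.\fin

\subsection{Proof of Theorem \ref{T1}.}

\subsubsection{Step 1: the upper bound.}

If $n=0$, we apply Proposition \ref{P4} with a single cell on which $y_0\ne0$. Let $n\ge1$ and, without loss of generality, $y_0\in\Sigma_n^+$. We first move the sign changes away from the ends of the cells.

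For small $s\in(0,T)$ the function $g=S(s)y_0$ has $n$ sign changes, because $\{Z\le n-1\}$ is closed. By Theorem \ref{St}, it has exactly $n$ zeros $x_1<\dots<x_n$ in $(0,1)$, all simple, and $g>0$ in $(0,x_1)$. Let $D=(a,b)$ be the cell with $a<x_1\le b$, and let $E\subset(a,x_1)$ be a compact interval of positive length. Choose $s'<s$ so close to $s$ that $f=S(s')y_0$ is positive on $E$. For $0<\epsilon<1$ set
$$y_1=S(s-s')\big((1-\epsilon\chi_E)f\big)=g-\epsilon h,\qquad h=S(s-s')(\chi_Ef)>0\ \mbox{ in }(0,1).$$
By (\ref{impulse}), $y_1$ is a limit of states reached at time $s$ while the support stays at $D$.

We have $y_1\in\Sigma_n^+$. For small $\epsilon$, the function $y_1$ changes sign in $(a,x_1)$ and near each of $x_2,\dots,x_n$. By Theorem \ref{St}-ii), it has exactly $n$ zeros $x_1'<\dots<x_n'$ in $(0,1)$, all simple, and $x_1'\in D$. Since $h>0$, after discarding finitely many values of $\epsilon$ no $x_j'$ is an end of a cell.

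Let $U$ be the union of the cells that contain $x_n'$ or some $x_j'$ with $j$ odd. It consists of at most $\min\{\lfloor n/2\rfloor+1,M\}$ cells, one of which is $D$. It meets all the $n+1$ intervals of constant sign of $y_1$, so $Z(y_1\chi_U)=n$. We apply Proposition \ref{P4} to $y_1$ on the time interval $(s,T)$, with the first stop at $D$. For a fixed control the final state depends continuously on the state at time $s$, and the phase $(0,s)$ adds no stop. This proves the upper bound in (\ref{main}).

\subsubsection{Step 2: the lower bound.}

Let $0<\delta\le\min\{d/2,\sqrt{T/2}\}$. Denote by $\mathcal B$ the set of those $f\in L^2(0,1)$ for which there is $c\in[\delta,1-\delta]$ with
$$|f|\le4^{K(n+1)}\delta^{-1}\|f\|_{L^1(0,1)}\quad\mbox{a.e. in }(c-\delta/2,c+\delta/2).$$
This set is closed, since $c$ ranges over a compact set. From (\ref{gap}), Theorem \ref{St}-i) and Corollary \ref{C1} we obtain
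\begin{equation}
r\mbox{ takes at most $M-1$ values a.e. in }(T-\delta^2,T)\ \Longrightarrow\ y_{y_0,v,r}(\cdot,T)\in\mathcal B.\label{late}
\end{equation}
On the other hand,
\begin{equation}
\big(\mathcal B\cup\{Z\le n-1\}\big)\cap\Sigma(y_0)\ \mbox{ is closed and nowhere dense in }\Sigma(y_0).\label{nowhere}
\end{equation}
To check this, say for $\Sigma_n^+$, fix a positive $h_0\in L^2(0,1)$ that is essentially unbounded on every interval. Take $g$ as at the end of the proof of Proposition \ref{P4}, and add $(-1)^j\epsilon h_0$ to it on each $(\xi_j,\xi_{j+1})$. The sum lies in $\Sigma_n^+$, has exactly $n$ sign changes and does not belong to $\mathcal B$. Such sums are dense in $\Sigma_n^+$.

By (\ref{late}) and (\ref{nowhere}), $F_{y_0,M-1}(T)$ is nowhere dense in $\Sigma(y_0)$.\fin

\medskip
Step 2 also applies to the additive system of \cite{FK}, namely $y_t=y_{xx}+u\chi_{\omega(t)}$ with $y_0=0$ and $0\le u\in L^2(Q_T)$, because its solutions are nonnegative. The $M$ stops used for that system in \cite{FK} are therefore optimal.

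\subsection{Proof of Theorem \ref{T2}.}

If $k=1$, take a function with values $\pm1$ and $n$ jumps, all inside the first cell. Proposition \ref{P4} and Step 2 above give the result. From now on $k\ge2$.

\subsubsection{Step 1: the initial datum.}

Since $(k-1)l\le(M-1)l<1$, we can fix $\delta>0$ with
$$\delta\le\min\{d/2,\sqrt{T_0/2}\},\qquad l+2\delta<\frac1{k-1}.$$
Put $c_i=(i-1)/(k-1)$ and $J_i=(c_i-\delta,c_i+\delta)$ for $i=1,\dots,k$. No position of the support meets two of the intervals $J_i$. Let
$$I_i=(c_i,c_i+\eta)\quad(i<k),\qquad I_k=(1-\eta,1),$$
where $0<\eta\le\delta/2$ is so small that each $I_i$ lies in a cell and
\begin{equation}
4\eta\cdot4^{2Kn}<\delta.\label{eta}
\end{equation}
Choose $y_0$ with values $\pm1$, equal to $1$ outside the intervals $I_i$. It has $n-2k+3\ge1$ jumps in $I_1$, two jumps in each of $I_2,\dots,I_{k-1}$, one jump in $I_k$, and no others. Then $Z(y_0)=n$. Proposition \ref{P4}, applied to the cells that contain the $I_i$, gives $\mathcal N(y_0,T)\le M+k-1$.

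\subsubsection{Step 2: every $J_i$ must be visited early.}

Let $T\ge T_0$, and let $y$ be a solution of $(S)$ with $Z(y(\cdot,T))=n$. Write $V=v\chi_{\omega(t)}$. Suppose, for a contradiction, that for some $i$
\begin{equation}
V=0\quad\mbox{a.e. in }(J_i\cap(0,1))\times(0,\delta^2).\label{unvisited}
\end{equation}
Let $\hat y_0$ equal $1$ on $I_i$ and $y_0$ elsewhere. It has $m\le n-1$ jumps.

The continuous function $y(\cdot,T)$ has strict, alternating signs on $n+1$ disjoint intervals $[x_j-\epsilon,x_j+\epsilon]$, with $x_0<\dots<x_n$. For $j=1,\dots,n$ choose $\gamma_j>0$ so that
$$\varphi_j=\chi_{(x_{j-1},x_{j-1}+\epsilon)}+\gamma_j\chi_{(x_j-\epsilon,x_j)}$$
is orthogonal to $y(\cdot,T)$. The function $\varphi_j$ is nonnegative and vanishes outside $(x_{j-1},x_j)$. Hence every $\varphi$ in the span of $\varphi_1,\dots,\varphi_{m+1}$ has at most $m$ sign changes. For such $\varphi$, consider the adjoint problem
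\begin{equation}
\left\{
\begin{array}{lcll}
-p_t&=&p_{xx}+Vp,&\mbox{in }Q_T,\\
p(0,t)&=&p(1,t)=0,&\mbox{in }(0,T),\\
p(x,T)&=&\varphi(x),&\mbox{in }(0,1).
\end{array}\right.
\end{equation}
By Theorem \ref{St}-i) and iii), with time reversed, $Z(p(\cdot,t))\le m$ for all $t$, and the functions $p(\cdot,0)$ form a space of dimension $m+1$. All of them are orthogonal to $y_0$, since $\int_0^1y(x,t)p(x,t)\,dx$ does not depend on $t$.

By Proposition \ref{P3}-b), we can select $\varphi$ so that $p_0=p(\cdot,0)\ne0$ and $p_0\hat y_0\ge0$. Then $p_0y_0=|p_0|$ outside $I_i$, and
$$0=\int_0^1p_0y_0\,dx\ge\int_0^1|p_0|\,dx-2\int_{I_i}|p_0|\,dx.$$
In other words, half of the mass of $p_0$ lies in $I_i$. In particular,
\begin{equation}
\|p_0\|_{L^1(0,1)}\le2\eta\sup_{I_i}|p_0|.\label{conc}
\end{equation}

If $i=1$ or $i=k$, extend $p$ as an odd function across the endpoint $c_i$. In every case, (\ref{unvisited}) shows that $p$ solves the backward heat equation in $J_i\times(0,\delta^2)$. It is continuous up to $t=0$ and has at most $2m+1\le2n$ sign changes in $J_i$ at each time. Corollary \ref{C1}, with time reversed, gives
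$$\sup_{I_i}|p_0|\le\frac{4^{2Kn}}\delta\int_{J_i}|p_0|\,dx\le\frac{2\cdot4^{2Kn}}\delta\|p_0\|_{L^1(0,1)}.$$
Together with (\ref{conc}) and (\ref{eta}), this implies $p_0=0$, a contradiction.

\subsubsection{Step 3: counting the stops.}

Let $r\in PC_N[0,T]$ with $N=M+k-2$, and suppose that $y_{y_0,v,r}(\cdot,T)$ has $n$ sign changes. By Step 2, each $J_i$ is met by a stop that begins before the time $\delta^2$. These $k$ stops are distinct, so $t_{k-1}<\delta^2\le T-\delta^2$. During $(T-\delta^2,T)$ only the stops numbered $k,\dots,N$ can be in use, and there are $M-1$ of them. By (\ref{late}), the final state lies in $\mathcal B$. Therefore
$$F_{y_0,M+k-2}(T)\subset\mathcal B\cup\{Z\le n-1\},$$
and (\ref{nowhere}) completes the proof.\fin

\section{Proof of Theorem \ref{T3}.}

\subsection{Proof of i) and of the upper bound in ii).}

Let $\omega$ be a position of the support in which $y_0$ has at least $n$ sign changes, $n\ge1$. We claim that, for every $\bar y_0\in L^2(0,1)$,
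\begin{equation}
\mbox{dist}\big(S(T)\bar y_0,F_{y_0,1}(T)\big)\le C_T\,8^ne^{-\pi^2Tn^2}\|g\|,\qquad g=\bar y_0-y_0\chi_{(0,1)\setminus\omega}.\label{dist}
\end{equation}
Here and below $C_T$ denotes constants that depend only on $T$.

Let $\mathcal K$ be the closure of the convex cone $\{S(T)(\rho y_0\chi_\omega):0\le\rho\in L^\infty(0,1)\}$. By (\ref{impulse}), the closure of $F_{y_0,1}(T)$ contains $S(T)(y_0\chi_{(0,1)\setminus\omega})+\mathcal K$. It is thus enough to estimate $\Delta=\mbox{dist}(S(T)g,\mathcal K)$, and we may assume $\Delta>0$. Projection onto $\mathcal K$ provides $\varphi$ with
$$\|\varphi\|=1,\qquad\langle S(T)g,\varphi\rangle=\Delta,\qquad\langle f,\varphi\rangle\le0\quad\forall f\in\mathcal K.$$
The function $\psi=S(T)\varphi$ satisfies $\Delta\le\|g\|\|\psi\|$ and $\psi y_0\le0$ a.e. in $\omega$. Hence $\psi$ has $n$ distinct zeros $x_1,\dots,x_n$ in $\omega$.

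The sine series of $\psi$ defines an odd, $2$-periodic entire function. On the lines $|\mbox{Im}\,z|=h$,
$$|\psi(z)|\le\Big(2\sum_{j\ge1}e^{-2\pi^2j^2T+2\pi jh}\Big)^{1/2}\le C_Te^{h^2/4T}.$$
Let $q(z)=\prod_{j=1}^n(\cos\pi z-\cos\pi x_j)$. Its zeros are simple and are zeros of $\psi$, so $\psi/q$ is entire and $2$-periodic. We have $|q|\le2^n$ on $\mathbb R$. If $h\ge1$, then $|q|\ge(\sinh\pi h-1)^n\ge(e^{\pi h}/4)^n$ on $|\mbox{Im}\,z|=h$. The maximum principle for $\psi/q$ in the strip gives
$$\sup_{\mathbb R}|\psi|\le C_T\,8^ne^{h^2/4T-\pi nh}.$$
The choice $h=2\pi Tn+1$ proves (\ref{dist}).

If $Z(y_0)=\infty$, then $y_0$ has infinitely many sign changes in some cell, and we take $\omega$ containing that cell. Letting $n\to\infty$ in (\ref{dist}), we see that the closure of $F_{y_0,1}(T)$ contains the range of $S(T)$, which is dense. This proves i).

Under the assumptions of ii), $y_0$ has $n$ sign changes in $\omega=(0,l)$, because $d/2<l$. The upper bound in (\ref{residual}) follows from (\ref{dist}) with $\bar y_0=0$.

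\subsection{Proof of the lower bound in ii).}

Let $y$ be a solution of $(S)$ with at most $M-1$ stops, and put $\delta=\min\{d/4,\sqrt T\}$. By (\ref{gap}), there is an interval $(c-\delta,c+\delta)\subset(d/2,1)$ that none of the stops meets. We apply Theorem \ref{T4} to $u(x,t)=y(c+\delta x,\delta^2t)$, with $\theta=T/\delta^2$. Writing $A=Kn$, we get
\begin{equation}
|u(x,t)|\le E\,t^{-A}\quad(|x|\le1/2,\ 0<t\le1),\qquad E=(4\theta)^Ae^{A^2\theta}\delta^{-1}\|y(\cdot,T)\|.\label{E}
\end{equation}

It remains to pass to $t=0$. Let $m=A+1$, and let $\beta(x)=\cos^{2m+2}(\pi x)$ for $|x|\le1/2$, extended by zero. Then $\beta\in C^{2m+1}(\mathbb R)$, $\int\beta\,dx\ge1/(2m+3)$, and
$$|\beta^{(2j)}|\le\Lambda:=((2m+2)\pi)^{2m},\qquad0\le j\le m.$$
The function $G(t)=\int u(x,t)\beta(x)\,dx$ is continuous on $[0,1]$, and $G(0)\ge1/(2m+3)$ because $u(\cdot,0)\ge1$. For $t>0$ and $j\le m$ we have $G^{(j)}(t)=\int u\beta^{(2j)}dx$, so (\ref{E}) gives $|G^{(j)}(t)|\le\Lambda Et^{-A}$. Taylor's formula at $t=1$ yields
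$$\frac1{2m+3}\le G(0)\le\sum_{j=0}^{m-1}\frac{|G^{(j)}(1)|}{j!}+\int_0^1\frac{t^{m-1}}{(m-1)!}|G^{(m)}(t)|\,dt\le4\Lambda E.$$
Since $\log\Lambda=O(n\log(n+1))$, the definition of $E$ gives $\|y(\cdot,T)\|\ge e^{-Cn^2}$ with $C=C(l,T)$.\fin

\end{document}
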